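\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{stmaryrd}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\phi}{\varphi}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\sm}{\setminus}
\newcommand{\sub}{\subseteq}
\newcommand{\ve}{\varnothing}
\newcommand{\x}{\vec{x}}
\newcommand{\Var}{\mathsf{V}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\Lr}[1]{\llbracket #1\rrbracket}
\newcommand{\lr}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\CL}{\mathsf{C}_{\mathrm{LPFD}}}

\begin{document}
\title{Completeness for Dependence and Preference without Unraveling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short proof that the calculus of Chen, Shi and Wang for the logic of preference and functional dependence (LPFD) is strongly complete for its relational models. Unraveling is replaced by an explicit model in which the players hold integer shares of the truth values of modal formulas. The same construction shows that LPFD is decidable. For models based on strategy profiles, we obtain completeness for sets of formulas that omit at least one variable, and we show that this restriction cannot be dropped.
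\end{abstract}

\section{Introduction}

Functional dependence and group preference are both described by intersections of relations. The logic of functional dependence \cite{BB} intersects equivalence relations, one for each player's action. Its extension LPFD, due to Chen, Shi and Wang \cite{CSW}, also intersects preference preorders and their strict parts, and can therefore express Nash equilibrium and Pareto optimality. The main technical theorem of \cite{CSW} is the strong completeness of a calculus $\CL$. The difficulty is that the canonical relation of a group need not be the intersection of the relations of its members. In \cite{CSW} this is repaired by unraveling the canonical structure into a tree of paths, taking transitive closures, and analyzing the shortest route between two nodes.

We prove the theorem with no paths and no closures. A world is a maximal consistent set together with two integer vectors for each player. Actions are compared by equality of vectors, and preferences by coordinatewise comparison. We require the truth value of a group's modal formula to be, up to a constant, the sum of its members' shares. The formula then persists along the intersection because inequalities can be added. A witness for a diamond is obtained by changing at most one share in each sum.

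Sums modulo two have been used in a similar way for distributed knowledge \cite{Bal,BDL}. Our contribution is to make such a construction handle preorders, their strict parts and dependence atoms together. From \cite{CSW} we keep the idea of choosing a maximal set of strict preferences, and we prove what we need of it. Only elementary facts about normal modal logics and maximal consistent sets are assumed.

\subsubsection{The structure of the paper.}
Section \ref{sec:logic} recalls the logic and its calculus. Section \ref{sec:complete} contains the whole completeness proof, for the relational models that are also the target of the proof in \cite{CSW}. Section \ref{sec:properties} treats strategy profiles and decidability. Section \ref{sec:related} compares the proof with earlier ones.

\subsubsection{Notations.}
$\Var$ is a countably infinite set of variables, thought of as players. The letters $X,Y,Z,S,T,U$, possibly with primes or subscripts, denote finite subsets of $\Var$. The set of entries of a tuple $\x$ is $\mathsf{set}(\x)$. For $f,g\in\mathbb{Z}^K$, $f\leq g$ means that $f(k)\leq g(k)$ for all $k\in K$.

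\section{Logic of Preference and Functional Dependence}\label{sec:logic}

The definitions and the calculus in this section are those of \cite{CSW}.

\subsection{Syntax and Semantics}

\begin{definition}[Syntax]
Over a countable set of predicate symbols $P$, each with a fixed arity, formulas are generated by
\[
\phi::=P\x\mid D_Xy\mid\neg\phi\mid\phi\wedge\phi\mid\Lr{X,Y,Z}\phi .
\]
We write $\lr{X,Y,Z}\phi$ for $\neg\Lr{X,Y,Z}\neg\phi$, $\mathbb{D}_X\phi$ for $\Lr{X,\ve,\ve}\phi$, and $D_XS$ for $\bigwedge_{y\in S}D_Xy$. Put $\mathsf{Atom}(X)=\set{P\x:\mathsf{set}(\x)\sub X}\cup\set{D_Yz:Y\sub X}$.
\end{definition}

\begin{definition}[RPD-models]
A relational preference dependence model (RPD-model) $\M=(W,\sim,\leq,V)$ consists of a non-empty set $W$, an equivalence relation $\sim_x$ and a preorder $\leq_x$ on $W$ for each $x\in\Var$, and a set $V(P\x)\sub W$ for each $P\x$. Write $\sim_X$ for $\bigcap_{x\in X}\sim_x$, the empty intersection being $W\times W$. It is required that
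\begin{center}
\textup{(Val)}\quad each $V(P\x)$ is a union of $\sim_{\mathsf{set}(\x)}$-classes.
\end{center}
Let $w<_zu$ mean that $w\leq_zu$ and $u\not\leq_zw$, and put
\[
R(X,Y,Z)={\sim_X}\cap\bigcap_{y\in Y}{\leq_y}\cap\bigcap_{z\in Z}{<_z}.
\]
The Boolean clauses for truth are the usual ones, and
\begin{center}
\begin{tabular}{lll}
$\M,w\models P\x$ & \ iff\ \ & $w\in V(P\x)$,\\
$\M,w\models D_Xy$ & \ iff & $w\sim_Xu$ implies $w\sim_yu$, for all $u\in W$,\\
$\M,w\models\Lr{X,Y,Z}\phi$ & \ iff & $wR(X,Y,Z)u$ implies $\M,u\models\phi$, for all $u\in W$.
\end{tabular}
\end{center}
\end{definition}

\subsection{Hilbert-style Calculus $\CL$}

The calculus contains classical propositional logic, the axiom (K) and the necessitation rule for every $\Lr{X,Y,Z}$, and the following axioms.
\begin{description}
\item[(Ord,a)] $\Lr{X,Y,\ve}\phi\to\phi$.
\item[(Ord,b)] $\lr{X,Y,Z}\lr{X',Y',Z'}\phi\to\lr{X\cap X',Y\cap Y',T}\phi$,\\
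where $T=(Z\cap Y')\cup(Z\cap Z')\cup(Y\cap Z')$.
\item[(Ord,c)] $\Lr{X,Y,Z}\phi\to\Lr{X',Y',Z'}\phi$, for $X\sub X'$, $Y\sub Y'$, $Z\sub Z'$.
\item[(Ord,d)] $\lr{X,Y,Z}\phi\to\lr{X,Y\cup Z,Z}\phi$.
\item[(Ord,e)] $\phi\wedge\lr{X,Y,Z}\psi\to$\\
\hspace*{2em}$\lr{X,Y,Z}(\psi\wedge\lr{X,Y,\ve}\phi)\vee\bigvee_{y\in Y}\lr{X,Y,Z\cup\set{y}}\psi$.
\item[(Dep,a)] $D_XX$.
\item[(Dep,b)] $\phi\to\mathbb{D}_X\phi$, for $\phi\in\mathsf{Atom}(X)$.
\item[(Dep,c)] $D_XS\wedge D_ST\to D_XT$.
\item[(Dep,d)] $D_XS\wedge\Lr{S,Y,Z}\phi\to\Lr{X,Y,Z}\phi$.
\end{description}
A set of formulas is consistent if no finite conjunction of its members has a provable negation. MCS abbreviates ``maximal consistent set''.

\begin{theorem}[Soundness]
Every theorem of $\CL$ is valid in all RPD-models.
\end{theorem}
\begin{proof}
(Ord,b) holds because two consecutive $\leq_z$-steps compose to a strict step if one of them is strict. For (Ord,e), let $wR(X,Y,Z)u$. Either $u\leq_yw$ for all $y\in Y$, and then $uR(X,Y,\ve)w$, or $w<_yu$ for some $y\in Y$. (Dep,b) follows from (Val) and from the fact that the truth of $D_Yz$ depends only on the current $\sim_Y$-class. The rest is immediate from the definitions. \qed
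\end{proof}

The formulas $\Lr{X,Y,Z}\phi$ and $\Lr{X,Y\cup Z,Z}\phi$ are provably equivalent by (Ord,c,d), and they have the same truth condition. So it suffices to consider boxes with $Z\sub Y$. For these, (Ord,b) gives
\begin{equation}\label{eq:tr}
\vdash\Lr{X,Y,Z_1\cup Z_2}\psi\to\Lr{X,Y,Z_1}\Lr{X,Y,Z_2}\psi\qquad(Z_1,Z_2\sub Y).
\end{equation}

\section{Strong Completeness of $\CL$}\label{sec:complete}

We first find an MCS that witnesses a missing box formula. We then define the model and prove one lemma for each direction of the Truth Lemma.

\subsection{Witnesses}

The following lemma is in substance the saturation argument of \cite[Section 4.3]{CSW}. In the step from $\Gamma$ to $\Delta$, the players in $C$ keep their actions, those in $T$ gain strictly, and those in $Y\sm T$ are indifferent.

\begin{lemma}\label{lem:witness}
Let $\Gamma$ be an MCS, $Z\sub Y$ and $\Lr{X,Y,Z}\phi\notin\Gamma$. Put $C=\set{x:D_Xx\in\Gamma}$. There are a set $T$ with $Z\sub T\sub Y$ and an MCS $\Delta$ with $\phi\notin\Delta$ such that, for all $X'\sub C$ and $Z'\sub Y'\sub Y$, all formulas $\psi$ and all variables $y$:
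\begin{enumerate}[(1)]
\item if $\Lr{X',Y',Z'}\psi\in\Gamma$, then $\Lr{X',Y',Z'\sm T}\psi\in\Delta$;
\item if $\Lr{X',Y',Z'}\psi\in\Delta$ and $Y'\cap T=\ve$, then $\Lr{X',Y',Z'}\psi\in\Gamma$;
\item if $D_{X'}y\in\Delta$, then $D_{X'}y\in\Gamma$ and $y\in C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $T$ maximal such that $Z\sub T\sub Y$ and $\lr{X,Y,T}\neg\phi\in\Gamma$, and put $U=Y\sm T$. Then $\lr{X,U,T}\neg\phi\in\Gamma$ by (Ord,c), while $\lr{X,U,T\cup\set{y}}\neg\phi\notin\Gamma$ for $y\in U$ by (Ord,d) and maximality. So (Ord,e) yields
\[
\lr{X,U,T}(\neg\phi\wedge\lr{X,U,\ve}\gamma)\in\Gamma\qquad\text{for every }\gamma\in\Gamma.
\]
As $\Gamma$ is closed under conjunction, it follows that
\[
\set{\neg\phi}\cup\set{\chi:\Lr{X,U,T}\chi\in\Gamma}\cup\set{\lr{X,U,\ve}\gamma:\gamma\in\Gamma}
\]
is consistent. Extend it to an MCS $\Delta$. Note that $\Lr{X,U,\ve}\chi\in\Delta$ implies $\chi\in\Gamma$.

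Let $X'\sub C$ and $Y'\sub Y$. The formula $D_XX'$ lies in $\Gamma$, and hence in $\Delta$ by (Dep,b) and (Ord,c). So in both sets (Dep,d) lets us replace $X'$ by $X$ in a box. Together with (Ord,c,d), this gives
\begin{align}
\Lr{X',Y',T'}\chi\in\Gamma&\ \Longrightarrow\ \chi\in\Delta&&\text{if }T'\sub T,\label{eq:forth}\\
\Lr{X',Y',\ve}\chi\in\Delta&\ \Longrightarrow\ \chi\in\Gamma&&\text{if }Y'\cap T=\ve.\label{eq:back}
\end{align}
For item (1), apply \eqref{eq:tr} with $Z_1=Z'\cap T$ and $Z_2=Z'\sm T$, and then \eqref{eq:forth}. For item (2), apply \eqref{eq:tr} with $Z_1=\ve$ and $Z_2=Z'$, and then \eqref{eq:back}. For item (3), (Dep,b) and \eqref{eq:back} give $D_{X'}y\in\Gamma$, and then $y\in C$ by (Dep,c). \qed
\end{proof}

\subsection{The Share Model}

Suppose that a number is the sum of shares held by the members of a group. It cannot decrease while no share decreases, yet it can be changed at will as soon as one member is unconstrained. We use one such sum for each box formula, with two additions. For strict preference, each player has a clock, and the formula being shared depends on which players have still to reach a target time. For the atom $D_Xy$, each entry of the action of $y$ is itself shared among $X$. The sums are indexed by keys.

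\begin{definition}[Keys]
The set $K$ of keys is generated as follows:
\begin{itemize}
\item the symbol $*$ is a key;
\item $(X,Y,\phi,s)$ is a key, for every formula $\phi$ and map $s:Y\to\mathbb{Z}$ (a box key);
\item $(X,y,j)$ is a key, for every $y\in\Var$ and key $j$ (a dependence key).
\end{itemize}
\end{definition}

A \emph{state} is a triple $w=(\Gamma,a,p)$, where $\Gamma$ is an MCS and $a,p$ assign to each $x\in\Var$ vectors $a_x,p_x\in\mathbb{Z}^K$. The \emph{clock} of $y$ at $w$ is $t_y=p_y(*)$. The components of a second state $w'$ are written $\Gamma',a',p',t'$. For a box key $k=(X,Y,\phi,s)$, let
\[
b_k(w)=\begin{cases}1&\text{if }\Lr{X,Y,\set{y\in Y:t_y<s(y)}}\phi\in\Gamma,\\0&\text{otherwise.}\end{cases}
\]
Fix an MCS $\Gamma_0$, and let $w_0=(\Gamma_0,0,0)$ be the state with all vectors zero.

\begin{definition}[Share Model]
Let $W$ be the set of states $w=(\Gamma,a,p)$ such that
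\begin{align}
\sum_{x\in X}a_x(k)+\sum_{y\in Y}p_y(k)&=b_k(w)-b_k(w_0)&&\text{for all }k=(X,Y,\phi,s),\tag{B}\label{eq:B}\\
\sum_{x\in X}a_x(k)&=a_y(j)&&\text{for all }k=(X,y,j)\text{ with }D_Xy\in\Gamma.\tag{D}\label{eq:D}
\end{align}
The model $\M=(W,\sim,\leq,V)$ is given by $V(P\x)=\set{(\Gamma,a,p)\in W:P\x\in\Gamma}$ and
\begin{center}
\begin{tabular}{lll}
$w\sim_xw'$ & \ iff\ \ & $a_x=a'_x$,\\
$w\leq_yw'$ & \ iff & $p_y=p'_y$, or else $p_y\leq p'_y$ and $t_y<t'_y$.
\end{tabular}
\end{center}
\end{definition}
Clearly $w_0\in W$, each $\sim_x$ is an equivalence relation, and each $\leq_y$ is a preorder. Moreover, $w<_yw'$ holds exactly when $p_y\leq p'_y$ and $t_y<t'_y$.

\begin{lemma}[Preservation]\label{lem:pres}
Let $w,w'\in W$ and $Z\sub Y$.
\begin{enumerate}[(1)]
\item If $wR(X,Y,Z)w'$ and $\Lr{X,Y,Z}\phi\in\Gamma$, then $\phi\in\Gamma'$.
\item If $w\sim_Xw'$ and $D_Xy\in\Gamma$, then $w\sim_yw'$.
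\item $V$ satisfies \textup{(Val)}, so $\M$ is an RPD-model.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Take $k=(X,Y,\phi,s)$ with $s(y)=t'_y$. Since $t_z<t'_z$ for all $z\in Z$, (Ord,c) gives $b_k(w)=1$. No term on the left of \eqref{eq:B} decreases from $w$ to $w'$, so $b_k(w')=1$. This says that $\Lr{X,Y,\ve}\phi\in\Gamma'$, and so $\phi\in\Gamma'$ by (Ord,a).

(2) By (Dep,b) and item (1), $D_Xy\in\Gamma'$. So for every key $j$, equation \eqref{eq:D} for $k=(X,y,j)$ holds at both $w$ and $w'$. The left sides agree, hence $a_y(j)=a'_y(j)$.

(3) This follows from (Dep,b) and item (1). \qed
\end{proof}

\begin{lemma}[Existence]\label{lem:exist}
Let $w\in W$, $Z\sub Y$ and $\Lr{X,Y,Z}\phi\notin\Gamma$. Then there is $w'\in W$ such that $wR(X,Y,Z)w'$, $\phi\notin\Gamma'$, and $w\not\sim_xw'$ whenever $D_Xx\notin\Gamma$.
\end{lemma}
\begin{proof}
Take $C,T,\Delta$ from Lemma \ref{lem:witness}. We obtain $w'=(\Delta,a',p')$ by altering entries of $a$ and $p$. First add $1$ to $a_x(*)$ for each $x\notin C$, and to $p_y(*)$ for each $y\in T$. This fixes the clocks of $w'$, and thus every $b_k(w')$. We now secure the equation of each key $k\neq *$ by altering at most one entry at $k$. Keys are treated by recursion on their generation, so that $j$ precedes $(X',y,j)$. An equation, once secured, is therefore never disturbed.

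\emph{Box keys $k=(X',Y',\psi,s)$.} We must add $\delta=b_k(w')-b_k(w)$ to the left side of \eqref{eq:B}. If there is $x\in X'\sm C$ or $y\in Y'\sm Y$, add it to one such term $a_x(k)$ or $p_y(k)$. Otherwise $X'\sub C$ and $Y'\sub Y$. Put
\[
Z'=\set{y\in Y':t_y<s(y)},\qquad Z''=\set{y\in Y':t'_y<s(y)}.
\]
Then $Z'\sm T\sub Z''$, so $\delta\geq0$ by Lemma \ref{lem:witness}(1) and (Ord,c). If there is $y\in Y'\cap T$, add $\delta$ to $p_y(k)$. If there is none, then $Z'=Z''$, and Lemma \ref{lem:witness}(2) gives $\delta=0$.

\emph{Dependence keys $k=(X',y,j)$.} Nothing is required unless $D_{X'}y\in\Delta$, so assume this. If there is $x\in X'\sm C$, reset $a_x(k)$ so that \eqref{eq:D} holds. Otherwise Lemma \ref{lem:witness}(3) gives $D_{X'}y\in\Gamma$ and $X'\cup\set{y}\sub C$. Then \eqref{eq:D} held at $w$, and it still holds, because we never alter $a_x$ for $x\in C$.

Thus $w'\in W$. We have $a'_x=a_x$ exactly for $x\in C$, and $p'_y=p_y$ for $y\in Y\sm T$. For $y\in T$ we have $p_y\leq p'_y$ and $t_y<t'_y$. Since $X\sub C$ by (Dep,a) and $Z\sub T$, the state $w'$ is as required. \qed
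\end{proof}

\begin{lemma}[Truth Lemma]\label{lem:truth}
For all $w=(\Gamma,a,p)\in W$ and all formulas $\phi$, we have $\M,w\models\phi$ if and only if $\phi\in\Gamma$.
\end{lemma}
\begin{proof}
We use induction on $\phi$. The cases of $P\x$ and the Boolean connectives are immediate, and the box case is given by Lemmas \ref{lem:pres}(1) and \ref{lem:exist}. If $D_Xy\in\Gamma$, then $\M,w\models D_Xy$ by Lemma \ref{lem:pres}(2). If $D_Xy\notin\Gamma$, apply Lemma \ref{lem:exist} to $\Lr{X,\ve,\ve}\bot$, which is not in $\Gamma$ by (Ord,a). This gives $w'$ with $w\sim_Xw'$ and $w\not\sim_yw'$. \qed
\end{proof}

\begin{theorem}[Strong Completeness]\label{thm:main}
Every $\CL$-consistent set of formulas is satisfiable in an RPD-model.
\end{theorem}
\begin{proof}
Extend the set to an MCS $\Gamma_0$ and apply Lemma \ref{lem:truth} at $w_0$. \qed
\end{proof}

\section{Properties of LPFD}\label{sec:properties}

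The completeness proof is finished. In this section we draw two consequences.

\subsection{Models Based on Strategy Profiles}

A \emph{PD-model} \cite{CSW} consists of a set $O$ of actions, a relation $I(P)$ on $O$ for each predicate $P$, a set $A\sub O^{\Var}$ of profiles, and preorders $\preceq_x$ on $A$. It is evaluated as the RPD-model on $A$ with these preorders, in which $\sim_x$ is agreement at $x$ and $P\x$ holds at $f$ when $f(\x)\in I(P)$. So $\CL$ is sound for PD-models.

The converse translation in \cite[Section 4.1]{CSW} needs a qualification. It identifies worlds at which all players act alike, although such worlds may be ranked differently. What holds is the following.

\begin{proposition}\label{prop:PD}
\begin{enumerate}[(1)]
\item A consistent set in which some variable does not occur is satisfiable in a PD-model. In particular, so is every consistent formula.
\item Some consistent set is not satisfiable in any PD-model.
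\end{enumerate}
\end{proposition}
\begin{proof}
(1) Let $v$ be the missing variable. Take an RPD-model of the set and replace $\sim_v$ by the identity. This preserves (Val) and the truth of formulas without $v$. Put $w^*(x)=(x,[w]_x)$, where $[w]_x$ is the $\sim_x$-class of $w$, and let $O$ be the set of these pairs. The map $w\mapsto w^*$ is injective, so we can transport the preorders to $A=\set{w^*:w\in W}$. Let $I(P)$ consist of all tuples $w^*(\x)$ with $w\in V(P\x)$. If $w^*(\x)=u^*(\vec{y})$, then $\x=\vec{y}$ and $w\sim_{\mathsf{set}(\x)}u$. So by (Val), $w^*(\x)\in I(P)$ if and only if $w\in V(P\x)$. Hence $w\mapsto w^*$ is an isomorphism onto a PD-model.

(2) Consider $\set{D_\ve x:x\in\Var}\cup\set{\lr{\ve,\ve,\set{z}}\top}$. It holds at $w$ in an RPD-model with two worlds $w<_zu$ and all $\sim_x$ universal, so it is consistent. In a PD-model, the formulas $D_\ve x$ force $A$ to be a singleton, and then $\lr{\ve,\ve,\set{z}}\top$ fails. \qed
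\end{proof}

By item (1), every finite subset of the set in item (2) has a PD-model. So no sound finitary calculus is strongly complete for PD-models, and Theorem \ref{thm:main} has to be stated for RPD-models.

\subsection{Decidability}

The share model uses only a few local properties of MCSs, so it also gives the decidability theorem of \cite[Section 4.4]{CSW}.

\begin{theorem}
It is decidable whether a formula is satisfiable in an RPD-model or, equivalently, in a PD-model.
\end{theorem}
\begin{proof}
The equivalence follows from soundness and Proposition \ref{prop:PD}(1). Let $\alpha$ be a formula whose boxes all have $Z\sub Y$, let $\Var_\alpha$ be its set of variables, and take $\bot=\alpha\wedge\neg\alpha$. Let $\Phi_0$ consist of the subformulas of $\bot$ and all $D_Xy$ over $\Var_\alpha$. Let $\Phi$ be $\Phi_0$ together with all $\Lr{X,Y,Z}\psi$ such that $\psi\in\Phi_0$, $X\sub\Var_\alpha$ and $Z\sub Y\sub\Var_\alpha$. Call a family $F$ of subsets of $\Phi$ \emph{good} if each $\Gamma\in F$
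\begin{itemize}
\item respects $\neg$ and $\wedge$ within $\Phi$, and contains $D_Xx$ whenever $x\in X\sub\Var_\alpha$;
\item is closed under the instances of (Ord,a,c) and (Dep,b) with both sides in $\Phi$;
\item satisfies Lemma \ref{lem:witness} with $\Delta\in F$, when the formulas mentioned there are restricted to $\Phi$ and the variables to $\Var_\alpha$.
\end{itemize}
If $\alpha$ is satisfiable, then it is consistent, so it lies in a member of the good family $\set{\Gamma\cap\Phi:\Gamma\text{ an MCS}}$. Conversely, let $\alpha\in\Gamma_0\in F$ with $F$ good. Build the share model over $\Var_\alpha$, with members of $F$ in place of MCSs and with formulas from $\Phi_0$ in the box keys. Give the other variables universal relations. The proofs of Lemmas \ref{lem:pres}--\ref{lem:truth} use only the three properties above, so they give the Truth Lemma for $\Phi_0$, and $\alpha$ holds at $w_0$. As $\Phi$ is finite, all families $F$ can be checked. \qed
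\end{proof}

\section{Related Works and Conclusion}\label{sec:related}

\subsection{Related Works}

\noindent\textbf{Comparison with \cite{CSW} and other tree constructions.}
The only earlier proof of Theorem \ref{thm:main} known to us is the one in \cite{CSW}, which adapts unraveling \cite[Section 4.5]{BRV}. Its analysis of the canonical relations and of saturated formulas corresponds to our Lemma \ref{lem:witness}. It then defines paths and one-step relations, closes these transitively, and characterizes the closures by shortest sequences in the tree. Modal and dependence formulas are transferred across one edge by case analysis, and then along a sequence by induction. Here the relations are given outright, and the whole transfer argument is replaced by Lemma \ref{lem:pres}. The price is the adjustment of shares in Lemma \ref{lem:exist}.

W\'ang and {\AA}gotnes \cite{WA} simplify completeness proofs for intersection by building the tree of paths directly, and Zolin \cite{Zol} gives a uniform construction for relations that all satisfy one unimodal logic. Their languages have neither dependence atoms nor modalities for strict parts.

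\medskip

\noindent\textbf{Comparison with \cite{Bal,BDL} on the use of sums.}
Writing a value as a sum of shares is the familiar device of additive secret sharing. Its closest modal use is by Balbiani \cite[Proposition 8]{Bal} and by Balbiani, van Ditmarsch and Lerouvillois \cite{BDL}. They pair worlds with functions indexed by groups and agents, and use symmetric differences to turn group relations into intersections. The step of absorbing a discrepancy at an agent outside the group already appears there. A share construction is also used by Wang \cite{Wan} for a logic of secrecy. Our clocks play the role that bulldozing plays for strict preference in \cite{BGR}. We have not seen elsewhere the use of ordered shares for preorders, of target times for strict parts, or of nested keys for dependence atoms.

\subsection{Conclusion}

Strong completeness of $\CL$ for relational models follows from one syntactic lemma and two families of linear equations, \eqref{eq:B} for the modalities and \eqref{eq:D} for dependence. The same equations give decidability and, when a variable is left unused, completeness for strategy profiles. The share model contains many worlds with the same MCS, so it does not apply as it stands to the hybrid extension of LPFD, which we have not treated.

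\begin{thebibliography}{99}

\bibitem{Bal}
Balbiani, P.: Intuitionistic modal logics: epistemic reasoning with distributed knowledge. arXiv:2509.13038 (2025)

\bibitem{BDL}
Balbiani, P., van Ditmarsch, H., Lerouvillois, C.: Resolving asynchronous distributed knowledge. arXiv:2606.31855 (2026)

\bibitem{BB}
Baltag, A., van Benthem, J.: A simple logic of functional dependence. Journal of Philosophical Logic \textbf{50}, 939--1005 (2021)

\bibitem{BGR}
van Benthem, J., Girard, P., Roy, O.: Everything else being equal: a modal logic for ceteris paribus preferences. Journal of Philosophical Logic \textbf{38}, 83--125 (2009)

\bibitem{BRV}
Blackburn, P., de Rijke, M., Venema, Y.: Modal Logic. Cambridge University Press (2001)

\bibitem{CSW}
Chen, Q., Shi, C., Wang, Y.: Reasoning about dependence, preference and coalitional power. arXiv:2209.08213 (2022)

\bibitem{Wan}
Wang, S.: A logic of secrecy on simplicial models. arXiv:2604.02673 (2026)

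\bibitem{WA}
W\'ang, Y.N., {\AA}gotnes, T.: Simpler completeness proofs for modal logics with intersection. arXiv:2004.02120 (2020)

\bibitem{Zol}
Zolin, E.E.: Modal logics with the intersection modality (2025). doi:10.31857/S2686954325010139

\end{thebibliography}

\end{document}
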